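\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ex}[1]{\langle #1\rangle}

\begin{document}

\title{Network Tomography Without Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard theory of routing topology inference from end-to-end losses assumes that the links are independent and stationary. We determine exactly when both assumptions can be dropped. Suppose only that the loss probability of each link, given the past and the outcomes at the destinations not behind that link, lies between two constants $a<b$. We prove that every routing tree is identifiable if and only if $a\ge b^2/(1-b)$. Above this threshold, a polynomial-time algorithm recovers any tree with $N$ destinations, whatever its depth and degrees, once each destination has received $O(\log N)$ probes. For $b\le 1/3$ we also give a corresponding lower bound on the sample size, and estimate the link lengths with an error within a factor two of the best possible. In contrast, for every $a<b$ the pairwise distances between the terminal nodes fail to determine the topology.
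\end{abstract}

\noindent\textbf{Index terms:} Network tomography, multicast, dependent losses, identifiability threshold, neighbor-joining.

\section{Introduction}

Network tomography seeks to learn the interior of a network from measurements made at its edge. In its basic form, a source multicasts probes to a set of destinations. Destinations behind a common link lose the same probes, and these shared losses reveal the routing tree and the loss rates of its links \cite{CDHT,DHLT,RM}. Ni and Tatikonda \cite{NT} organized this inference around \emph{additive metrics}. They convert the joint statistics of pairs of destinations into distances, and recover the tree by a rooted neighbor-joining (RNJ) algorithm that tolerates errors in those distances. Bhamidi, Rajagopal and Roch \cite{BRR} developed a related method for delays.

The conversion rests on two assumptions: the links are \emph{independent}, and their behavior is \emph{stationary}. Neither holds in an operating network. One flow can congest several links, and the load changes while the probes are being sent. Correlated losses on different links then resemble losses on a shared link, which is the very signal that tomography uses. Moreover, too little is known about these correlations to model them reliably (see the discussion in \cite{BRR}).

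Earlier work relaxes the assumptions in particular ways. C\'aceres et al.\ \cite{CDHT} examine the bias that correlation causes in loss estimates on a known tree. Arya, Duffield and Veitch \cite{ADV} allow dependence in time between the losses of one link. Ghita, Argyraki and Thiran \cite{GAT} allow dependence within known groups of links of a known topology. The closest work is that of Bowden and Veitch \cite{BV}. They construct classes of spatially dependent loss models in which the topology remains identifiable, together with an algorithm that is correct in the limit of infinite data.

In this paper we impose no structure on the dependence. We assume only that conditional loss probabilities stay in an interval $[a,b]$, within which an adversary may choose them. The results are as follows.

\begin{itemize}
\item \textbf{An exact threshold.} All routing trees are identifiable if and only if
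\[
a\ \ge\ \frac{b^2}{1-b}.
\]
For example, conditional loss rates may vary in any manner between $1.12\%$ and $10\%$, or between $0.0102\%$ and $1\%$.

\item \textbf{An efficient algorithm up to the threshold.} If $\delta=a-b^2/(1-b)>0$, the tree is recovered in polynomial time once every destination has received $O(\log N)$ probes. For $b\le1/3$ this number is $O(a\delta^{-2}\log N)$, and every algorithm must send $\Omega(a\delta^{-2}\log N)$ probes.

\item \textbf{Link performance.} Time-averaged link lengths can be estimated with a bias that does not grow with the tree. For $b\le 1/3$ it is within a factor two of optimal.

\item \textbf{The limit of distances.} However narrow the interval is, two different trees can give the same joint law to every pair of terminal nodes.
\end{itemize}

We borrow several ideas. Bounding conditional probabilities in place of assuming independence goes back at least to Santha and Vazirani \cite{SV}, and our model is a weakening of the imprecise Markov trees of \cite{dC}. The comparison of one rare event with the coincidence of two underlies Felsenstein's analysis of parsimony \cite{Fel}. Phylogenetic models with varying rates, and their ability to imitate other trees, are studied in \cite{MS,Steel}. Grouping destinations and recording whether any member of a group received the probe comes from \cite{DHLT,RM}, and joining the nodes farthest from the source first is the rule of \cite{DHLT,NT}. The new ingredients are an estimator of the hidden outcome at an internal node whose worst-case bias is known exactly, a test for siblings built on it, and a construction showing that no estimator has smaller bias.

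Section \ref{sec:model} gives the model and the main theorems. Section \ref{sec:metrics} shows that distances fail and introduces the estimator. Section \ref{sec:alg} presents and analyzes the algorithm, and Section \ref{sec:opt} proves the lower bounds. Section \ref{sec:reverse} treats multiple sources with one destination, and Section \ref{sec:conc} concludes.

\section{Dependent Loss Model and Inference Problem}\label{sec:model}

We use the notation of \cite{NT}. A (logical) \emph{routing tree} $T=(V,E)$ is rooted at the source $s$, which has one child. Its leaves form the labeled set $D$ of destinations, with $|D|=N\ge2$. Every other node has at least two children. For $k\ne s$, let $f(k)$ be the parent of $k$, $e_k$ the link $(f(k),k)$, and $D_k$ the set of destinations at or below $k$. Nodes $i,j$ are \emph{disjoint} if $D_i\cap D_j=\emptyset$. Their nearest common ancestor is written $\underline{ij}$.

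For one probe, $X_k\in\{0,1\}$ indicates that the probe reaches $k$. Thus $X_s=1$ and $X_k\le X_{f(k)}$. Only $X_D=(X_i:i\in D)$ is observed. A \emph{weight outside $k$} is a nonnegative function of $(X_i:i\in D\setminus D_k)$. Throughout, $0<a<b<1$.

\begin{definition}
A law of $(X_k:k\in V)$ is \textbf{admissible} if, for every $k\neq s$ and every weight $h$ outside $k$,
\begin{equation}\label{eq:adm}
(1-b)\,\E[hX_{f(k)}]\ \le\ \E[hX_k]\ \le\ (1-a)\,\E[hX_{f(k)}].
\end{equation}
\end{definition}

In words, a probe that arrives at $e_k$ is lost there with probability in $[a,b]$, whatever the destinations not behind $e_k$ observe. The admissible laws on a tree form a convex set.

The source sends probes $t=1,2,\dots$ with outcomes $X^{(t)}$. Let $(\mathcal F_t)$ be any filtration for which $X_D^{(t)}$ is $\mathcal F_t$-measurable. The following is our only assumption.

\begin{assumption}\label{as:main}
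For each $t$, the conditional law of $X^{(t)}$ given $\mathcal F_{t-1}$ is admissible.
\end{assumption}

\noindent\emph{Example 1 (Varying Rates):} Before each probe, a loss rate in $[a,b]$ is chosen for every link. The choice may depend on the past and on hidden variables such as cross traffic. The links then drop the probe independently at these rates.

\medskip\noindent\emph{Example 2 (Interacting Links):} More generally, let $X_k=X_{f(k)}Z_{e_k}$ for link states $Z_e\in\{0,1\}$. Suppose that $Z_e=0$ has conditional probability in $[a,b]$ given the past and all other link states. Then (\ref{eq:adm}) holds, because $h$ and $X_{f(k)}$ are functions of the states of links other than $e_k$.

\medskip
The inference problem is to find $T$ and the performance of its links from $a$, $b$ and the observations. We say that the topology is \emph{identifiable} at $(a,b)$ if admissible laws on different routing trees never give the same law of $X_D$. When this fails, independent probes from the two laws satisfy Assumption \ref{as:main}, and no amount of data separates the two trees.

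\begin{theorem}\label{thm:threshold}
The topology is identifiable at $(a,b)$ if and only if $a\ge b^2/(1-b)$. If $a<b^2/(1-b)$, it is not identifiable even among binary trees.
\end{theorem}

\begin{theorem}\label{thm:alg}
Suppose $\delta=a-b^2/(1-b)>0$. There is a constant $K=K(a,b)$ such that the following holds for every routing tree $T$, every loss process satisfying Assumption \ref{as:main}, and every $\epsilon\in(0,1/2]$. With probability at least $1-\epsilon$, Algorithm 1 returns $T$ at every sample size $n$ at which each destination has received at least $K\log(18N^4/\epsilon)$ probes. For fixed $a,b$ its running time is $O(N^4(n+N))$. If $b\le1/3$, then $K\le Ca/\delta^2$ for an absolute constant $C$.
\end{theorem}

We use the abbreviations
\[
y=\frac{b}{1-b},\qquad \omega=\frac{1-b}{1-a}<1,\qquad \delta=a-\frac{b^2}{1-b}.
\]
Since $a<b$, the condition $\delta\ge0$ implies $b<1/2$, that is, $y<1$.

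\section{Additive Metrics under Dependent Losses}\label{sec:metrics}

Every admissible law still defines an additive metric on $T$, with link lengths
\[
d(e_k)=\log\frac{\E X_{f(k)}}{\E X_k}\ \ge\ \log\frac1{1-a}.
\]
For independent links, the resulting distances between terminal nodes can be computed from pairwise laws \cite{NT}. We first show that nothing of this kind survives dependence. We then estimate the hidden quantities $\E X_k$ directly.

\subsection{Failure of Pairwise Distances}

\begin{proposition}\label{prop:pairs}
For every $a<b$ there are two different binary trees, with laws as in Example 1, under which every pair of terminal nodes has the same joint law.
\end{proposition}

\begin{proof}
Choose $H$ so large that $w=(1-\omega^H)/(1+\omega^H)$ satisfies $w^2\ge a$. Below the child of $s$ place a complete binary tree with $2^{H+1}$ leaves. Give the top three links loss rate $a$. The remaining links form four branches, each $H$ links deep. Number them so that branches $1,2$ start at the same node, as do branches $3,4$.

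For each probe draw uniform signs $\xi_1,\dots,\xi_4$ such that $(\xi_1,\xi_2)$ is independent of $(\xi_3,\xi_4)$ and $\E\xi_1\xi_2=\E\xi_3\xi_4=-a/w^2$. All links of branch $q$ have loss rate $a$ if $\xi_q=1$, and loss rate $b$ otherwise. A path through branch $q$ then has success rate $\mu(1+w\xi_q)$, where $\mu=((1-a)^H+(1-b)^H)/2$.

Two destinations in branches $1$ and $2$, or in branches $3$ and $4$, both receive the probe with probability
\[
(1-a)^2\mu^2(1+w^2\,\E\xi_1\xi_2)=(1-a)^3\mu^2 .
\]
For any other two branches the probability is again $(1-a)^3\mu^2$. The laws within the four branches are identical. Hence exchanging the destinations of branches $2$ and $3$ changes the topology and preserves all pairwise laws.
\end{proof}

For $a=0.02$ and $b=0.1$ one can take $H=4$, a tree with $32$ destinations. These values are well inside the range of Theorem \ref{thm:alg}.

\subsection{Estimation of Hidden Outcomes}

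From here to the end of Section \ref{sec:alg} we assume $b<1/2$. In this subsection all expectations are taken under an admissible law. Let
\[
Y_k=\max_{i\in D_k}X_i .
\]
This variable is observable once $D_k$ is known, and $Y_k\le X_k$.

\begin{lemma}\label{lem:survive}
(a) If $k\neq s$ and $h$ is a weight outside $k$, then
\[
\E[hY_k]\ \ge\ (1-y^2)\,\E[hX_k]\ \ge\ (1-y)\,\E[hX_{f(k)}].
\]
(b) If $k$ is $d\ge1$ links below $p$, and $w$ is equal to $k$ or disjoint from $k$, then
\[
\E[Y_kY_w]\ \ge\ (1-y)(1-b)^d\,\E[X_pY_w].
\]
\end{lemma}

\begin{proof}
(a) The second inequality follows from (\ref{eq:adm}), since $(1+y)(1-b)=1$. We prove the first by induction from the leaves, where $Y_k=X_k$. If $i,j$ are children of $k$, then $Y_k\ge Y_j+(1-Y_j)Y_i$, and $h(1-Y_j)$ is a weight outside $i$. Applying the induction hypothesis to $i$ and then to $j$,
\begin{align*}
\E[hY_k]&\ge \E[hY_j]+(1-y)\E[h(X_k-Y_j)]\\
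&=(1-y)\E[hX_k]+y\E[hY_j]\ \ge\ (1-y^2)\E[hX_k].
\end{align*}

(b) The case $w=k$ is clear. Otherwise let $z$ be the lowest node on the path from $p$ to $f(k)$ that is either $p$ or an ancestor of $w$. Then $X_zY_w=X_pY_w$. The nodes after $z$ on the path to $k$ are disjoint from $w$, so $Y_w$ is a weight outside each of them. Apply (\ref{eq:adm}) along this path, and part (a) at its last link.
\end{proof}

The variable $Y_k$ misses the probes that reach $k$ and then die out. To compensate, we give extra weight to probes that nearly died out. This is a form of inverse probability weighting.

Order the children of each node by the smallest destination label below them. Define $L_k^r$, for $k\ne s$ and integers $r\ge0$, as follows. If $r=0$ or $k$ is a leaf, let $L_k^r=Y_k$. For $r\ge1$ and \emph{any} two disjoint nodes $i,j$, let
\begin{equation}\label{eq:L}
L_{ij}^r=Y_j+(1-Y_j)\,\frac{L_i^{r-1}}{1-a}.
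\end{equation}
If $r\ge 1$ and the first two children of $k$ are $i,j$, let $L_k^r=L_{ij}^r$. All these variables lie in $[0,(1-a)^{-r}]$. To compute $L^r_{ij}$ from $X_D$ one needs only the subtrees at $i$ and $j$.

The bias is governed by the increasing map $F(z)=1-y+y\omega z$, whose fixed point is
\[
\lambda=\frac{1-y}{1-y\omega}=\frac{(1-y)(1-a)}{1-a-b}\in(1-y^2,1).
\]
Since $y-b=b^2/(1-b)$, we have
\begin{equation}\label{eq:margin}
\lambda-(1-a)=\frac{1-a}{1-a-b}\,\delta .
\end{equation}
Put $\lambda_0=1-y^2$ and $\lambda_r=F(\lambda_{r-1})$. Then
\begin{equation}\label{eq:trunc}
0\le\lambda-\lambda_r=(y\omega)^r(\lambda-\lambda_0)\le y^{r+2}.
\end{equation}
Also put $W_0=0$ and $W_r=(a+yW_{r-1})/(1-a)$.

\begin{lemma}\label{lem:bias}
If $k\ne s$, $r\ge0$ and $h$ is a weight outside $k$, then
\begin{equation}\label{eq:node}
\begin{gathered}
\lambda_r\E[hX_k]\le \E[hL_k^r]\le \E[hX_k],\\
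\E[hL_k^r(L_k^r-1)]\le yW_r\E[hX_k].
\end{gathered}
\end{equation}
If $i,j$ are disjoint, $r\ge1$ and $h$ is a weight outside both, then with $G=\E[h(1-Y_j)X_{f(i)}]$,
\begin{equation}\label{eq:pair}
\begin{gathered}
\omega\lambda_{r-1}G\le \E[hL_{ij}^r]-\E[hY_j]\le G,\\
\E[hL_{ij}^r(L_{ij}^r-1)]\le W_rG.
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
The bounds (\ref{eq:node}) are immediate for leaves, and for $r=0$ they follow from Lemma \ref{lem:survive}(a). Suppose they hold for $r-1$.

The function $h'=h(1-Y_j)$ is a weight outside $i$, so (\ref{eq:adm}) gives
\[
(1-b)G\le\E[h'X_i]\le(1-a)G.
\]
Together with (\ref{eq:L}) and the induction hypothesis, this yields the first line of (\ref{eq:pair}). For the second line, use
\[
L_{ij}^r(L_{ij}^r-1)=(1-Y_j)\,\frac{L_i^{r-1}(L_i^{r-1}-1)+aL_i^{r-1}}{(1-a)^2}.
\]
The expectation of $h$ times this is at most $(1-a)^{-2}(yW_{r-1}+a)\E[h'X_i]\le W_rG$.

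Now let $i,j$ be the first two children of $k$, and let $h$ be a weight outside $k$. Then $G=\E[hX_k]-\E[hY_j]$, and $G\le y\E[hX_k]$ by Lemma \ref{lem:survive}(a). Both upper bounds in (\ref{eq:node}) follow from (\ref{eq:pair}). Finally,
\[
\E[hL_k^r]\ge\E[hX_k]-(1-\omega\lambda_{r-1})G\ge F(\lambda_{r-1})\E[hX_k].\qedhere
\]
\end{proof}

So for large $r$ we can estimate the distance from the source to any node with a one-sided error of at most about $\log(1/\lambda)$, at any depth. By (\ref{eq:margin}), this is less than the minimum link length $\log(1/(1-a))$ exactly when $\delta>0$. The next lemma turns this comparison into a test.

\begin{lemma}\label{lem:test}
Let $r\ge1$, let $i,j$ be disjoint, and let $k,l$ be disjoint from both, with $k=l$ allowed. Put $h=Y_kY_l$.
\begin{itemize}
\item[(a)] If neither $k$ nor $l$ is below $\underline{ij}$, then $\E[hL_{ij}^r]\le(1-a)\E h$.
\item[(b)] If $k$ is below $f(i)$ and $l$ is below $f(j)$, then $\E[hL_{ij}^r]\ge\lambda_r\E h$.
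\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $v=\underline{ij}$, which is not $s$. Since $(1-Y_j)X_{f(i)}\le X_v-Y_j$, (\ref{eq:pair}) gives $\E[hL_{ij}^r]\le\E[hX_v]$. As $h$ is a weight outside $v$, this is at most $(1-a)\E h$.

(b) If $h=1$ then $X_{f(i)}=X_{f(j)}=1$. Hence $G=\E h-\E[hY_j]$, and $G\le y\E h$ by Lemma \ref{lem:survive}(a). By (\ref{eq:pair}),
$\E[hL_{ij}^r]\ge\E h-(1-\omega\lambda_{r-1})G\ge\lambda_r\E h$.
\end{proof}

\section{Witnessed Neighbor-Joining Algorithm}\label{sec:alg}

\subsection{General Trees}

Suppose $\delta>0$. Let $r$ be the least positive integer with $y^{r+2}\le\delta/2$. By (\ref{eq:margin}) and (\ref{eq:trunc}),
\begin{equation}\label{eq:gap}
\lambda_r\ge1-a+\delta/2 .
\end{equation}
The algorithm uses the constants
\begin{gather*}
\tau=1-a+\frac\delta4,\qquad
\kappa=\max\Big\{(1-a)^{-r},\ 1+\frac{4(W_r+a)}{\delta}\Big\},\\
\Lambda=\frac{e^{2\sqrt a}}{1-y},\qquad \sigma=\log\frac{18N^4}{\epsilon}.
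\end{gather*}
For a function $g$ of the outcomes, write
\[
[g]=\sum_{t=1}^n g(X^{(t)}),\qquad \ex g=\sum_{t=1}^n\E\big(g(X^{(t)})\mid\mathcal F_{t-1}\big).
\]
By Assumption \ref{as:main}, inequality (\ref{eq:adm}) and Lemmas \ref{lem:survive}--\ref{lem:test} hold with $\ex{\cdot}$ in place of $\E$.

The algorithm maintains a set $\C$ of roots of subtrees that have already been built.

\begin{definition}
For distinct $i,j\in\C$ and for $k,l\in\C\setminus\{i,j\}$, the pair $(k,l)$ is a \textbf{witness} for $(i,j)$ if
\[
\big[\,Y_kY_l\,(L_{ij}^r-\tau)\,\big]\ \ge\ \kappa\sigma .
\]
\end{definition}

A witness is evidence that $i$ and $j$ share no link that both $k$ and $l$ avoid.

\bigskip\noindent\rule{\linewidth}{0.5pt}\\
\emph{Algorithm 1: Witnessed Neighbor-Joining for General Trees}\\[-1ex]
\rule{\linewidth}{0.5pt}\\
\textbf{Input:} The outcomes $X_D^{(1)},\dots,X_D^{(n)}$, and $a,b,\epsilon$.
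\begin{itemize}
\item[1.] Set $\C=D$.
\item[2.1] Let $M=\min_{k\in\C}[Y_k]$. Call a pair $(i,j)$ of distinct nodes of $\C$ \emph{eligible} if
\[
[Y_i]\le\Lambda M,\qquad [Y_j]\le\Lambda M,\qquad [Y_iY_j]\ge M/\Lambda .
\]
\item[2.2] For all distinct $i,j\in\C$, let
\[
S(i,j)=\{i,j\}\cup\{k:\ (k,k)\text{ is a witness for }(i,j)\}.
\]
\item[2.3] Find an eligible pair $(i,j)$ such that $S=S(i,j)$ satisfies:
\begin{itemize}
\item[(i)] $S(i',j')=S$ for all distinct $i',j'\in S$;
\item[(ii)] $(i,j)$ has no witness $(k,l)$ with $k,l\in\C\setminus S$.
\end{itemize}
If there is no such pair, report failure.
\item[2.4] Create a node $v$ whose children are the nodes of $S$, and replace $S$ by $v$ in $\C$. Compute $L_v^0,\dots,L_v^r$ for every probe.
\item[3.] If $|\C|=1$, attach the remaining node to $s$. Otherwise return to Step 2.1.
\end{itemize}
\textbf{Output:} The tree that has been built.\\[-1ex]
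\rule{\linewidth}{0.5pt}\bigskip

Eligibility confines attention to the part of the tree farthest from the source. Its only purpose is to ensure that the tests in (ii) have enough data.

We now give a sufficient condition for one iteration to be correct. Call $\C\subseteq V\setminus\{s\}$ a \emph{cut} if the sets $D_k$, $k\in\C$, partition $D$. A \emph{family} is the set of all children of some node, provided that they all belong to $\C$. Every node other than $s$ that lies strictly above $\C$ has a family below it, with at least two members.

\begin{lemma}\label{lem:step}
Suppose $\C$ is a cut of $T$ with $|\C|\ge2$, and the following hold for all distinct $i,j\in\C$ and all $k,l\in\C\setminus\{i,j\}$.
\begin{itemize}
\item[(C1)] If $(k,l)$ is a witness for $(i,j)$, then $k$ or $l$ is below $\underline{ij}$.
\item[(C2)] If $i,j$ are siblings and $k$ is below their parent, then $(k,k)$ is a witness for $(i,j)$.
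\item[(C3)] If $(i,j)$ is eligible, $k$ is below $f(i)$ and $l$ is below $f(j)$, then $(k,l)$ is a witness for $(i,j)$.
\item[(C4)] Some family contains an eligible pair.
\end{itemize}
Then Step 2.3 succeeds, and every set $S$ that it can select is a family.
\end{lemma}

\begin{proof}
By (C1) and (C2), if $i,j\in\C$ are siblings, then $S(i,j)$ consists of exactly the nodes of $\C$ below their parent. Hence the pair given by (C4) satisfies (i). It satisfies (ii) by (C1).

Now let $(i,j)$ and $S$ be selected. Suppose first that $S$ contains no two siblings. Take a family below $f(i)$. At most one of its members lies in $S$, so there is $k\in\C\setminus S$ below $f(i)$. Likewise there is $l\in\C\setminus S$ below $f(j)$. By (C3), this contradicts (ii).

So $S$ contains two siblings, with parent $v$. By (i), $S$ is the set of all nodes of $\C$ below $v$, and therefore contains a family $S'$. Applying (i) to two members of $S'$ gives $S=S'$.
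\end{proof}

Replacing a family by its parent gives another cut. So if (C1)--(C4) hold for every cut with at least two nodes, the algorithm returns $T$.

\begin{proof}[Proof of Theorem \ref{thm:threshold}, sufficiency]
Let $\delta\ge0$, and suppose that the law of $X_D$ is given. Run the algorithm with $r=N$, declare every pair eligible, and call $(k,l)$ a witness if
\[
\E[Y_kY_lL_{ij}^N]>(1-a)\E[Y_kY_l].
\]
Then (C4) is trivial, and (C1) follows from Lemma \ref{lem:test}(a).

With $r=N$, the recursion (\ref{eq:L}) reaches a leaf after some number $m<N$ of steps. At a leaf, the lower bound in (\ref{eq:node}) holds with the constant $1$. Each step in the proofs of Lemmas \ref{lem:bias} and \ref{lem:test} replaces a constant $z\le1$ by $F(z)$. So Lemma \ref{lem:test}(b) holds with the iterate $F^m(1)$ in place of $\lambda_r$, and $F^m(1)>\lambda\ge1-a$. Also $\E[Y_kY_l]>0$, by Lemma \ref{lem:survive}(b) with $p=s$ and by (\ref{eq:adm}). This proves (C2) and (C3). Hence $T$ is a function of the law of $X_D$.
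\end{proof}

\subsection{Sample Size and Complexity}

We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches $e^\sigma$ with probability at most $e^{-\sigma}$. We also use $e^z\le1+z+z^2$ for $|z|\le1$.

\begin{lemma}\label{lem:conc}
(a) Fix nodes $i,j,k,l$ as in Lemma \ref{lem:test}, and let $\zeta=Y_kY_l(L^r_{ij}-\tau)$. With probability at least $1-e^{-\sigma}$, the following holds for all $n$. In case (a) of that lemma, $[\zeta]<\kappa\sigma$. In case (b), $[\zeta]\ge\kappa\sigma$ whenever $\ex{Y_kY_l}\ge24\kappa\sigma/\delta$.

(b) Let $g$ be a function of $X_D$ with values in $[0,1]$, and let $\eta\in(0,1]$. With probability at least $1-2e^{-\sigma}$, for all $n$,
\[
\max\{[g],\ex g\}\ge24\sigma/\eta^2\quad\Longrightarrow\quad e^{-\eta}\ex g\le[g]\le e^\eta\ex g .
\]
\end{lemma}

\begin{proof}
In this proof $\E$ is the conditional expectation for one probe given the past.

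(a) Write $h=Y_kY_l$ and $L=L^r_{ij}$. By Lemma \ref{lem:test} and (\ref{eq:gap}), we have $\E\zeta\le-\frac\delta4\E h$ in the first case and $\E\zeta\ge\frac\delta4\E h$ in the second. From (\ref{eq:pair}) and the identity
\[
\zeta^2=hL(L-1)+(1-2\tau)\zeta+\tau(1-\tau)h
\]
we obtain $\E\zeta^2\le(W_r+a)\E h+|\E\zeta|\le\kappa|\E\zeta|$. Also $|\zeta|\le\kappa$.

In the first case it follows that $\E e^{\zeta/\kappa}\le1$, and Ville's inequality gives the claim. In the second case $\E e^{-\zeta/(2\kappa)}\le e^{-\E\zeta/(4\kappa)}$. So with probability at least $1-e^{-\sigma}$, for all $n$,
\[
[\zeta]\ \ge\ \tfrac12\ex\zeta-2\kappa\sigma\ \ge\ \tfrac\delta8\ex h-2\kappa\sigma .
\]

(b) We have $\E e^{\pm\eta g/4}\le\exp((\pm\eta/4+\eta^2/16)\E g)$. So with probability at least $1-2e^{-\sigma}$, for all $n$,
\[
\big|[g]-\ex g\big|\le\tfrac\eta4\ex g+4\sigma/\eta .
\]
If $\ex g<16\sigma/\eta^2$, this gives $[g]<24\sigma/\eta^2$. Otherwise the right side is at most $\frac\eta2\ex g$, which gives the conclusion.
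\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
Put
\[
\nu=\frac{\log(1-b)}{\log(1-a)},\qquad \chi=(1-y)\Lambda^{-2\nu},\qquad K=\frac{24e\Lambda\kappa}{\chi^2\delta}.
\]
Apply Lemma \ref{lem:conc}(a) to all relevant quadruples of nodes of $T$. Apply Lemma \ref{lem:conc}(b), with $\eta=\sqrt a$, to all products $Y_iY_j$, including $i=j$. There are fewer than $2N$ nodes other than $s$, so all the conclusions hold with probability at least $1-(16N^4+8N^2)e^{-\sigma}\ge1-\epsilon$. We work on this event.

Fix $n$ such that $[X_i]\ge K\sigma$ for all $i\in D$, and fix a cut $\C$ with $|\C|\ge2$. Then $M\ge K\sigma$. Since $\kappa\ge1$ and $\delta\le a$, we have $M/\Lambda\ge24\sigma/\eta^2$. So $[Y_iY_j]$ and $\ex{Y_iY_j}$ agree within a factor $e^\eta$ whenever either is at least $M/\Lambda$. In particular this is true of $[Y_k]$ and $\ex{Y_k}$ for every $k\in\C$. We check the four conditions.

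\emph{(C1) and (C2).} These follow from Lemma \ref{lem:conc}(a), because $\ex{Y_k}\ge M/e\ge24\kappa\sigma/\delta$ for every $k\in\C$.

\emph{(C3).} Suppose $(i,j)$ is eligible and $k$ is $d$ links below $f(i)$. By (\ref{eq:adm}) and Lemma \ref{lem:survive}(a),
\[
e^{-\eta}M\le\ex{Y_k}\le(1-a)^d\ex{X_{f(i)}}\le(1-a)^d\,\frac{\ex{Y_i}}{1-y}\le(1-a)^d\,\frac{e^\eta\Lambda M}{1-y}.
\]
Thus $(1-a)^d\ge\Lambda^{-2}$, and so $(1-y)(1-b)^d\ge\chi$. The same holds for $l$ and $f(j)$. Since $Y_j\le X_{f(j)}$ and $Y_i\le X_{f(i)}$, two applications of Lemma \ref{lem:survive}(b) give
\[
\ex{Y_kY_l}\ge\chi\ex{Y_kY_j}\ge\chi^2\ex{Y_iY_j}\ge\frac{\chi^2M}{e\Lambda}\ge\frac{24\kappa\sigma}\delta .
\]
So $(k,l)$ is a witness.

\emph{(C4).} Choose $w\in\C$ with $[Y_w]=M$, and let $i,j$ be two members of a family below $f(w)$. By Lemma \ref{lem:survive}(a),
\[
[Y_i]\le e^\eta\ex{X_{f(w)}}\le\frac{e^\eta\ex{Y_w}}{1-y}\le\Lambda M,
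\]
and likewise for $j$. The same lemma gives $\ex{Y_iY_j}\ge(1-y)\ex{Y_j}\ge e^\eta M/\Lambda$. Hence $[Y_iY_j]\ge M/\Lambda$, and $(i,j)$ is eligible.

By Lemma \ref{lem:step} the algorithm returns $T$. It computes $O(N^4)$ sums of length $n$ in total, and each of its at most $N$ iterations takes $O(N^4)$ further operations.

Finally let $b\le1/3$. Then $y\le1/2$, $1-a\ge2/3$ and $y^2\le3a/2$. It follows that $y/(1-a)\le3/4$, and so $W_r\le6a$. If $r>1$, the minimality of $r$ gives
\[
(1-a)^{-(r-1)}\le y^{-(r-1)}<2y^2/\delta\le3a/\delta .
\]
Hence $\kappa\le29a/\delta$ in all cases. Moreover $\Lambda\le2e^2$ and $\nu\log\Lambda\le(y/a)(2\sqrt a+2y)\le6$. So $\chi\ge e^{-12}/2$, and $K\le Ca/\delta^2$.
\end{proof}

If the tree is $H$ links deep, then $\ex{X_i}\ge(1-b)^Hn$ for every destination. On the event used above, $n\ge eK\sigma(1-b)^{-H}$ probes are therefore enough. Since the guarantee holds for all $n$ at once, the source need not know $H$. It can stop when the destinations report enough receptions. We have not tried to optimize the constants.

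The algorithm is also consistent for any stationary ergodic process whose one-probe law is admissible, even if bursts make the loss probability given the past exceed $b$. Indeed, with $\ex g$ read as $n\E g$, the ergodic theorem gives the conclusions of Lemma \ref{lem:conc} used above for all large $n$.

\subsection{Link Performance}

Without stationarity, the natural length of a link is $d(e_k)=\log(\ex{X_{f(k)}}/\ex{X_k})$. Thus $e^{-d(e_k)}$ is the success rate of the link, averaged over the probes that arrive at it. Once $T$ is known, put $L_s^r=1$ and
\[
\hat d(e_k)=\log\big([L^r_{f(k)}]/[L^r_k]\big).
\]

\begin{proposition}\label{prop:links}
Fix any $r\ge1$ and $\eta\in(0,1]$. With probability at least $1-\epsilon$, whenever every destination has received at least $24\sigma(1-a)^{-r}/\eta^2$ probes,
\[
\max_{e\in E}|\hat d(e)-d(e)|\le\log(1/\lambda_r)+2\eta .
\]
\end{proposition}

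\begin{proof}
For each $k\neq s$ there is a destination $i$ with $L_k^r\ge X_i$. Apply Lemma \ref{lem:conc}(b) to $(1-a)^rL_k^r$ for all such $k$, and then use (\ref{eq:node}). This places every $\log([L_k^r]/\ex{X_k})$ between $\log\lambda_r-\eta$ and $\eta$. The same is trivially true for $k=s$.
\end{proof}

As $r$ grows, the bias term tends to $\log(1/\lambda)$, where
\[
1-\lambda=\frac{b(b-a)}{(1-b)(1-a-b)} .
\]
For loss rates between $0.1\%$ and $1\%$ this is below $10^{-4}$.

\section{Optimality}\label{sec:opt}

\subsection{Indistinguishable Trees}

We now allow any $0<a<b<1$. The idea is to make total loss in a subtree less likely, while keeping the relative probabilities of all other observations. The missing total losses can then be supplied by an extra link.

Let $\B_m$ be the complete binary tree with $2^m$ leaves. A law on $\B_m$ is called admissible if the root has outcome $1$ and (\ref{eq:adm}) holds at all other nodes. A \emph{pattern} $\pi$ is a vector of outcomes at the leaves. Let $P_m$ be the law with independent links of loss rate $b$.

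Let $\phi_m$ be the probability that a link followed by $\B_m$, all with independent loss rate $b$, delivers nothing. Then $\phi_0=b$ and $\phi_m=b+(1-b)\phi_{m-1}^2$. So $\phi_m$ increases to the smallest fixed point of this recursion, which is $\min\{y,1\}$. Define
\[
\gamma_0=1,\qquad\gamma_m=1-\phi_{m-1}+\phi_{m-1}\,\omega\,\gamma_{m-1}.
\]
Since $\omega<1$, this sequence converges. If $b\ge1/2$, the limit is $0$. If $b<1/2$, the limit is $\lambda$, and $\gamma_m\ge F(\gamma_{m-1})\ge\lambda$ by induction.

\begin{lemma}\label{lem:gadget}
For every $\gamma\in[\gamma_m,1]$ there is an admissible law $Q$ on $\B_m$ with $Q(\pi)=P_m(\pi)/\gamma$ for all patterns $\pi\ne0$.
\end{lemma}

\begin{proof}
It suffices to construct such a law $Q_m$ for $\gamma=\gamma_m$, since mixtures of $Q_m$ and $P_m$ give the other values. Take $Q_0=P_0$, and suppose that $Q_{m-1}$ is given.

The tree $\B_m$ has two branches, each a link followed by $\B_{m-1}$. Consider two admissible laws on a branch. Under $P$, the link has loss rate $b$ and is followed by $P_{m-1}$. Under $R$, it has loss rate $a$ and is followed by $Q_{m-1}$. With $\rho=\omega\gamma_{m-1}$, we have
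\begin{equation}\label{eq:PR}
P(\pi)=\rho R(\pi)\qquad\text{for every nonzero pattern $\pi$ of a branch.}
\end{equation}
Let $u,u'$ denote the full outcome vectors of the two branches, including their internal nodes. Call $u$ \emph{live} if its pattern is nonzero, and \emph{dead} otherwise. Write $\phi=\phi_{m-1}=P(\text{dead})$. Give $(u,u')$ the mass
\[
\begin{cases}
P(u)P(u') & \text{if both are live},\\
\rho R(u)P(u') & \text{if only $u$ is live},\\
\rho P(u)R(u') & \text{if only $u'$ is live},\\
\rho\phi\,R(u)R(u')/R(\text{dead}) & \text{if both are dead}.
\end{cases}
\]
Summing over all $u'$ with a given pattern $\pi'\ne0$ gives $P(u)P(\pi')$, whether $u$ is live or dead, by (\ref{eq:PR}). Summing over all dead $u'$ gives $\rho\phi R(u)$. The total mass is therefore $1-\phi+\rho\phi=\gamma_m$. Let $Q_m$ be the normalized measure.

Given the pattern of the second branch, the first branch has law $P$ or $R$. Both are admissible, so (\ref{eq:adm}) holds throughout the first branch. By symmetry it holds in the second. Finally, by (\ref{eq:PR}), every nonzero pattern $(\pi,\pi')$ has mass $P(\pi)P(\pi')=P_m(\pi,\pi')$ before normalization.
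\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}, necessity]
Suppose $\delta<0$. Then $\lim\gamma_m<1-a$. This is clear if $b\ge1/2$, and follows from (\ref{eq:margin}) if $b<1/2$. Choose $m\ge 1$ with $\gamma_m\le1-a$, and take $Q$ from Lemma \ref{lem:gadget} with $\gamma=1-a$. A link of loss rate $a$ followed by $Q$ produces exactly the pattern law of $P_m$.

Let $T_0$ be the tree in which the child $p$ of $s$ has three branches, each a link followed by $\B_{m-1}$. Give it independent links of loss rate $b$. Choose two of the branches and move them below a new child $v$ of $p$. Give the link $(p,v)$ loss rate $a$, and use $Q$ below $v$, both independently of the rest of the tree. The resulting law is admissible, and the law of $X_D$ has not changed. The three choices of two branches give three different binary trees with the same law of $X_D$.
\end{proof}

\subsection{Sample Size and Link Lengths}

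\begin{proposition}\label{prop:lower}
Let $b\le1/3$ and $\delta>0$.
\begin{itemize}
\item[(a)] There is $m=m(a,b)$, equal to $1$ if $\delta\ge ab$, with the following property. Let $N=2^mJ$ with $J\ge2$. Any algorithm that finds the topology from $n$ probes, with error probability at most $\epsilon\le1/2$ for all trees of depth at most $m+2$ and all processes satisfying Assumption \ref{as:main}, has
\[
n\ge\frac{a}{244\,\delta^2}\log\frac J{4\epsilon}.
\]
\item[(b)] Even given the tree and the exact law of $X_D$, no estimator can guarantee an error bound smaller than $\frac12\log(1/\lambda)$ for the link lengths of all trees.
\end{itemize}
\end{proposition}

\begin{proof}
(a) By (\ref{eq:margin}), $\lambda-(1-a)\le2\delta$. So we can choose $m\ge1$ with $0\le\gamma_m-(1-a)\le6\delta$. If $\delta\ge ab$ we may take $m=1$, because $b^2\le a$ and
\[
\gamma_1-(1-a)=\delta+\frac{b(a+b^2-2ab)}{(1-a)(1-b)}\le\delta+\tfrac92ab .
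\]
Let $P'$ be the pattern law of a link of loss rate $a$ followed by $Q_m$. It is the mixture of $P_m$, with weight $1-\theta$, and the zero pattern, with weight $\theta=1-(1-a)/\gamma_m\le9\delta$. Also $P'(0)\ge a$ and $1-\theta\ge1-a$. Hence the Kullback--Leibler divergence between the pattern laws satisfies
\[
\mathrm{KL}(P_m\|P')\le\sum_\pi\frac{(P_m(\pi)-P'(\pi))^2}{P'(\pi)}\le\frac{\theta^2}a+\frac{\theta^2}{1-a}\le\frac{122\,\delta^2}a .
\]
Form $T_0$ by attaching $J$ independent copies of this link and subtree to the child of $s$, with loss rate $a$ on the link from $s$. Form $T_j$ by contracting the top link of the $j$th copy and using $P_m$ in that copy. Use independent probes. By data processing, the divergence of the observations under $T_j$ from those under $T_0$ is at most $122n\delta^2/a$.

For some $j\ge1$, the output is $T_j$ with probability at most $\epsilon/J$ under $T_0$. Under $T_j$ it has probability at least $1/2$. By data processing again, the divergence is at least $\frac12\log(J/\epsilon)-\log2$. This gives the bound.

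(b) Attach $\B_m$ to $s$. Success rate $1-a$ on the first link followed by $P_m$, and success rate $\gamma_m(1-a)$ followed by $Q_m$, give the same law of $X_D$. The second law is admissible because $\gamma_m\ge\lambda\ge\omega$, where the last inequality is equivalent to $y(1+\omega)\le1$. The two lengths of the first link differ by $\log(1/\gamma_m)$, which tends to $\log(1/\lambda)$.
\end{proof}

In particular, if $b\le1/3$ and $\delta\ge ab$, then for large $N$ the optimal number of probes on trees of depth three is of order $a\delta^{-2}\log(N/\epsilon)$, and Algorithm 1 attains it.

\subsection{Narrower Classes of Loss Processes}

Condition (\ref{eq:adm}) is a weak one, so Theorem \ref{thm:alg} applies to both examples of Section \ref{sec:model}. One might hope for a much better threshold by assuming one of them outright. The next result shows that Example 2 gains at most $O(b^5)$, and Example 1 at most a factor of about two.

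\begin{proposition}
(a) If $b<1/2$ and $a<b^2/(1-b)-y^5$, the topology is not identifiable within the laws of Example 2.

(b) If $c<1/2$, $a=cb^2$ and $b$ is small enough, it is not identifiable within the laws of Example 1.
\end{proposition}

\begin{proof}
(a) Let $x=a/(1-a)$. Start with independent link states of loss rate $b$ on $\B_m$. Multiply the probability of every configuration with zero pattern by $\theta\in[x/y,1]$, and normalize. The conditional odds of loss on a link, given all other links, are $y$ or $\theta y$. So the conditional loss probabilities lie in $[a,b]$.

The normalizing constant is $1-(1-\theta)\phi_{m-1}^2$. For large $m$ it can be made equal to $1-a$, provided that $y^2-xy-a>0$. The resulting law can then replace $Q$ in the proof of necessity. As a function of $a$, the quantity $y^2-xy-a$ has derivative less than $-1$. At $a=b^2/(1-b)=y^2/(1+y)$ it equals
\[
-\frac{y^5}{(1+y)(1+y-y^2)}\ \ge\ -y^5 .
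\]
It is therefore positive in the stated range.

(b) Take three destinations $i,j,k$ below the child $p$ of $s$, and let $\beta=1-(a+b)/2$. In the first tree, $i$ and $j$ share a further link of loss rate $a$. Their own links have success rates $\beta+z$ and $\beta-z$, in uniformly random order, where $0\le z\le(b-a)/2$. In the second tree, $i$ and $j$ are children of $p$. Their links have a common random success rate in $[1-b,1-a]$, with mean $\beta'=(1-a)\beta$ and variance $q$. Any $q$ between $0$ and $(1-a-\beta')(\beta'-1+b)$ is possible. The links $e_p$ and $e_k$ have loss rate $a$ in both trees.

Given $X_p=1$, the marginals of $X_i$ and $X_j$ agree in the two trees. Their joint laws agree if
\[
q+(1-a)z^2=a(1-a)\beta^2 .
\]
As $b\to0$, the right side is $(c+o(1))b^2$, while the left side can take any value from $0$ to $(\frac12+o(1))b^2$.
\end{proof}

\section{Multiple Sources and a Single Destination}\label{sec:reverse}

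In the reverse multicast model of \cite{NT}, sensors send data toward a base station along a tree, and internal nodes aggregate what they receive. Root this tree at the base station, and let $X_k$ be the product of the link states on the path from $k$ to the root. Then $X_k=X_{f(k)}Z_{e_k}$, and the base station observes $X_i$ for every sensor $i$.

If the link states are as in Example 1 or Example 2, Assumption \ref{as:main} holds, and Theorem \ref{thm:alg} and Proposition \ref{prop:links} apply unchanged. When $a>b^2/(1-b)$, the base station can thus learn the collection tree from $O(\log N)$ delivered reports per sensor, even if interference couples the links in an unknown and changing way.

\section{Conclusion}\label{sec:conc}

Independence and stationarity are not needed to infer a routing tree from end-to-end losses. If conditional loss rates are known only to lie in $[a,b]$, every tree is identifiable exactly when $a\ge b^2/(1-b)$. Above this threshold the tree can be found in polynomial time from logarithmically many receptions per destination, although pairwise distances do not determine it. Below the threshold, some further knowledge of the dependence is unavoidable. The classical theory assumes full independence and needs no relation between $a$ and $b$. The exact trade-off between these two cases remains open.

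\end{document}
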